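# A MIXED-PRECISION INTERIOR-POINT METHOD WITH BIT COMPLEXITY NEARLY LINEAR IN THE NUMBER OF DIGITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrices of an interior-point method become ill conditioned as the barrier parameter decreases. Worst-case analyses therefore charge twice for $k$ digits of accuracy, once in the number of iterations and once in the working precision. We show that the second charge can be removed. We consider monotone linear complementarity problems of dimension $N$ over the nonnegative orthant or the semidefinite cone, a class that contains linear, convex quadratic and semidefinite programs. Each Newton system of our method is a rescaled unreduced system with condition number below 5, and is solved with $O(\log N)$ bits. Longer numbers serve to update the data, on a recursive schedule like that of the fast Euclidean algorithm. Given $\ell$-bit integer data and a bound $R$ on the norm of some solution, the method reduces the residual and the complementarity gap to $\epsilon$ in $\tilde O(N^{\omega+1/2}k)$ bit operations, where $k=\ell+\log(R/\epsilon)$ and $\omega$ is an exponent for matrix multiplication. Nondegeneracy, strict complementarity and strict feasibility are not required. For linear and convex quadratic programs, a variant that calls a known low-accuracy linear programming solver takes $\tilde O(N^{2.372}k)$ bit operations. It also finds an exact solution, or decides that there is none, in $\tilde O(N^{2.372}L)$ bit operations, where $L$ is $N$ plus the logarithm of a bound on the minors of the data.

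**Keywords.** primal-dual interior-point methods, convex quadratic optimization, semidefinite optimization, unreduced systems, condition number, mixed precision, bit complexity

## 1. Introduction.

Let $\mathcal K$ be the nonnegative orthant or, more generally, the cone of block diagonal positive semidefinite matrices with prescribed block sizes. Given a self-adjoint positive semidefinite operator $H$ and a linear map $J$ with values in $\mathbb R^m$, consider the problem

$$\underset{x}{\text{minimize}}\;\;\langle c,x\rangle+\tfrac12\langle x,Hx\rangle\quad\text{subject to}\quad Jx=b,\quad x\in\mathcal K. \tag{1.1}$$

This covers linear programs (LP), convex quadratic programs (QP) and semidefinite programs (SDP). After the cone is enlarged, the optimality conditions of (1.1) take the form of a linear complementarity problem

$$z=Mx+q,\qquad x,z\in\mathcal K,\qquad\langle x,z\rangle=0, \tag{1.2}$$

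in which $M$ is *monotone*, that is, $\langle u,Mu\rangle\ge0$ for all $u$. We write $N$ for the dimension of (1.2).

Greif, Moulding, and Orban (2014) compared the linear systems that interior-point methods solve for QP. They found that the unreduced system has the most favorable eigenvalue bounds. They also showed that, without regularization, its limit is nonsingular only under strict complementarity and nondegeneracy conditions, and they asked what happens for other cones.

Behind such comparisons lies the question of how much the ill-conditioning must cost. In the standard complexity analyses it is expensive. The condition numbers grow exponentially with the number $k$ of digits obtained, so each of the $\mathrm{poly}(N)\,k$ iterations is given $O(k)$ digits of working precision. The running time is then quadratic in $k$. This is so for the method of Karmarkar (1984) and for the much faster one of Ghadiri, Peng, and Vempala (2023).

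We prove that the ill-conditioning costs only logarithmic factors, whether or not the problem is degenerate. Below, $\omega$ is an exponent for matrix multiplication, and $\tilde O$ hides powers of the logarithms of the dimension and the bit length.

1. Suppose that (1.2) is monotone, has $\ell$-bit integer data, and has a solution of norm at most a given $R$. A point with residual and gap at most $\epsilon$ can be computed in $\tilde O(N^{\omega+1/2}k)$ bit operations, where $k=\ell+\log(R/\epsilon)$. Every Newton system has condition number below 5 and is solved with $O(\log N)$ bits (Theorem 6.1).
2. On the orthant, and hence for LP and QP, the bound improves to $\tilde O(N^{2.372}k)$. Here the Newton steps are replaced by calls to the solver of Ghadiri et al. (2023) on well-conditioned linear programs with short data (Theorem 6.1).
3. On the orthant, with integer data and no solvability assumption, an exact solution is found, or shown not to exist, in $\tilde O(N^{2.372}L)$ bit operations. Here $L$ is $N$ plus the logarithm of a bound on the minors of $[M\;\,q]$ (Theorem 6.3).

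It is easy to see that some preconditioner makes the Newton matrix well conditioned. The difficulty is that the preconditioner itself has $O(k)$ digits, so applying it at every iteration saves nothing. We use the fact that the next $s$ iterations depend only on the leading $O(s\log N)$ bits of the current preconditioned data. The long numbers can therefore be left untouched most of the time.

In §2 we review earlier work and fix the cost model. In §3 we analyze the rescaled unreduced system and a Newton step in low precision. In §4 we organize the steps into a hierarchy of precisions, and in §5 we construct longer steps for the orthant. The complexity bounds are proved in §6, and §7 contains concluding remarks.

## 2. Background and Preliminaries.

### 2.1. The Unreduced System.

Write the multiplier of $Jx=b$ as $y^+-y^-$ with $y^\pm\ge0$. The optimality conditions of (1.1) are then (1.2) for the variable $(x,y^+,y^-)$, with

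$$M=\begin{bmatrix}H&-J^*&J^*\\J&0&0\\-J&0&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\\b\end{bmatrix}. \tag{2.1}$$

This $M$ is monotone, and $N$ is the dimension of $x$ plus $2m$. For LP and QP, (1.2) is solvable exactly when (1.1) has an optimal solution. From now on $\mathcal K$ denotes the cone of (1.2).

On the orthant, a primal-dual method follows the solutions of $z=Mx+q$, $x_iz_i=\mu$, as $\mu$ decreases to zero. Let $X$ and $Z$ be the diagonal matrices formed from $x$ and $z$, and suppose that $XZ=\mu I$. Scaling the unreduced Newton matrix gives

$$\begin{bmatrix}T&0\\0&\mu^{-1}I\end{bmatrix}\begin{bmatrix}M&-I\\Z&X\end{bmatrix}\begin{bmatrix}X&0\\0&Z\end{bmatrix}=\begin{bmatrix}F&-G\\I&I\end{bmatrix},\qquad F=TMX,\quad G=TZ, \tag{2.2}$$

where $T$ is any invertible matrix. Our method works with $F$ and $G$, and chooses $T$ so that $F+G$ is close to the identity.

### 2.2. Related Work.

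The eigenvalue bounds of Greif et al. (2014) were sharpened by Morini, Simoncini, and Tani (2016). Other formulations with bounded entries are given by Ghannad, Orban, and Saunders (2022) and by Arrizabalaga and Manchester (2026), who also report low-precision experiments. Wright (2001) shows that, under regularity assumptions, rounding errors near a solution are largely harmless. Cucker, Peña, and Roshchina (2015) analyze a variable-precision method for second-order conic feasibility. Its iteration count and its final word length are both logarithmic in Renegar's condition number.

For LP, Karmarkar (1984) uses $O(N^{3.5}L)$ operations on $O(L)$-bit numbers. Cohen, Lee, and Song (2021) and van den Brand (2020) reduced the arithmetic cost per digit to the present cost of matrix multiplication. The corresponding bit complexity is due to Ghadiri et al. (2023). Their bound contains two logarithmic factors, each of which includes $\log(1/\epsilon)$. Polynomial methods for (1.2) go back to Kojima, Mizuno, and Yoshise (1989), and de Klerk and Vallentin (2016) treat SDP in the Turing model.

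Tardos (1986) removes the dependence of the operation count on $b$ and $c$, but not on the constraint matrix. Gleixner and Steffy (2020) obtain exact LP solutions by iterative refinement, using an oracle of fixed absolute accuracy for problems with the original constraint matrix. The precision needed to implement such an oracle depends on that matrix. We know of no earlier bound for general LP, QP or SDP that is polynomial in the dimension and subquadratic in the number of digits.

Several of our ingredients are borrowed. Working with leading digits and postponing the long updates is the idea of Lehmer (1938), made recursive by Knuth (1971) and Schönhage (1971). Novocin, Stehlé, and Villard (2011) carried it over to lattice reduction. Moving the iterate to the identity goes back to Karmarkar, and Zhao (2010) views the resulting dynamics for LP as a flow on a Grassmannian. Our multiplicative Newton update is close to that of Permenter (2023). The polyhedral approximation in §5 is due to Ben-Tal and Nemirovski (2001).

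### 2.3. Notation and Cost Model.

Let $\mathcal V$ be the space of block diagonal symmetric matrices with blocks of orders $n_1,\dots,n_r$. It carries the trace inner product and the Frobenius norm $\|\cdot\|$, and $\mathcal K$ is its positive semidefinite cone. We write $e$ for the identity matrix, $\nu=\sum n_i$ and $N=\dim\mathcal V$, so that $\nu\le N$. The orthant is the case in which all $n_i=1$.

Operators on $\mathcal V$ carry the induced norm, and $\|\cdot\|_2$ is the spectral norm of a matrix. An element of $\mathcal V$ is stored by its upper triangular entries, and an operator by its matrix in those coordinates. For a block diagonal matrix $E$, not necessarily symmetric, define

$$\mathcal Q(E)x=ExE^T.$$

Then $\|\mathcal Q(E)\|\le\|E\|_2^2$ and $\mathcal Q(E)^*=\mathcal Q(E^T)$.

We count bit operations. Computing an object *to $\beta$ bits* means finding an approximation with dyadic entries and error at most $2^{-\beta}$ in norm. Arithmetic on $\beta$-bit numbers costs $\tilde O(\beta)$. We fix $\omega\in(2,3]$ such that $N\times N$ matrices with $\beta$-bit entries can be multiplied in $\tilde O(N^\omega\beta)$ bit operations. In bounds of the form $N^{O(1)}$ we take $N\ge2$.

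### 2.4. Standard Subroutines.

LEMMA 2.1. *Let $\beta\ge\log_2N$.*

1. *If $\|S\|,\|S^{-1}\|\le N^{O(1)}$, then $S^{-1}$ can be computed to $\beta$ bits from $S$ given to $\beta+O(\log N)$ bits. This takes $\tilde O(N^\omega\beta)$ bit operations on $O(\beta)$-bit numbers.*
2. *If $E$ is block diagonal with $\beta$-bit entries and $\|E^{-1}\|_2\le2^{O(\beta)}$, then $\mathcal Q(E)$ and $\mathcal Q(E^{-T})$ can be computed to $O(\beta)$ bits in $\tilde O(N^2\beta)$ bit operations on $O(\beta)$-bit numbers.*
3. *If $\delta=N^{-O(1)}$ and $Q$ is a symmetric $N\times N$ matrix with $O(\log N)$-bit entries and $\delta I\preceq Q\preceq I$, then a matrix $B$ with $\|B^TB-Q\|_2\le\delta$ can be computed in $\tilde O(N^\omega)$ bit operations.*

*Proof.* For the first claim, run the Newton–Schulz iteration $Y\leftarrow(2I-YS)Y$ from $Y=S^*/\lambda$, where $\|S\|^2\le\lambda\le N^{O(1)}$. Initially $\|I-YS\|\le1-N^{-O(1)}$. Each step squares $I-YS$, and rounding to $\beta+O(\log N)$ bits adds at most $2^{-\beta}N^{-C}$ to its norm, for any chosen constant $C$. Hence $O(\log N+\log\beta)$ steps suffice.

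For the second, invert each block by Householder QR with $O(\beta)$-bit precision (Higham, 2002). This takes $O(\sum n_i^3)=O(N^2)$ operations. Each entry of the matrix of $\mathcal Q(E)$ is a sum of at most two products of entries of $E$, and likewise for $E^{-T}$.

For the third, iterate $Y\leftarrow Y(3I-Y^TQY)/2$ from $Y=I$. In exact arithmetic $Y$ is a polynomial in $Q$, and each eigenvalue $t\in(0,1]$ of $Y^TQY$ is replaced by $t'$ with

$$1-t'=(1-t)^2(4-t)/4\in[0,(1-t)^2].$$

After $O(\log N)$ steps, $B=Y^TQ$ satisfies $\|B^TB-Q\|_2\le\delta/2$. Since $\|Y\|_2\le\delta^{-1/2}$, each step amplifies errors by at most $N^{O(1)}$. Thus $O(\log^2N)$ bits of precision suffice. □

The next result is used only in §5. It is the special case of the LP theorem of Ghadiri et al. in which all parameters are polynomially bounded. Here $\omega_0$ and $\alpha_0$ are the exponent and the dual exponent of matrix multiplication.

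THEOREM 2.2 (Ghadiri et al. (2023)). *Let $\gamma>\max\{\omega_0,\;5/2-\alpha_0/2,\;13/6\}$. Consider an LP in standard form with $n$ variables and $O(\log n)$-bit data. Suppose that its constraint matrix has full row rank and condition number $n^{O(1)}$, that all feasible points have norm at most $n^{O(1)}$, and that some feasible point has all entries at least $n^{-O(1)}$. For $\delta=n^{-O(1)}$, a nonnegative point with constraint residual at most $\delta$ and objective value at most the optimum plus $\delta$ can be found in $\tilde O(n^\gamma)$ bit operations.*

We fix such a $\gamma$ with $\gamma\ge\omega$. By the bounds of Vassilevska Williams, Xu, Xu, and Zhou (2024), we may take $\omega=\gamma=2.372$.

## 3. Analysis of the Rescaled System.

### 3.1. Nonsingularity and Singular Values.

DEFINITION 3.1 (System). *A system is a triple $D=(F,G,f)$, with $F,G$ operators on $\mathcal V$ and $f\in\mathcal V$, such that $Fu=Gw$ implies $\langle u,w\rangle\ge0$. Its solution set is*

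$$\mathcal A(D)=\{(x,z):Fx-Gz=f\}.$$

We measure a triple by the largest of the norms of its three parts.

LEMMA 3.2. *For any system, $F+G$ is invertible. Define*

$$W=(F+G)^{-1}G,\qquad d=(F+G)^{-1}(f-Fe+Ge).$$

*Then*

$$\mathcal A(D)=\{(e+d+Wv,\;e-d+(I-W)v):v\in\mathcal V\}, \tag{3.1}$$

*and, for every $v$,*

$$\langle Wv,(I-W)v\rangle\ge0,\qquad\|Wv\|^2+\|(I-W)v\|^2\le\|v\|^2. \tag{3.2}$$

*If $(e+u,e+w)\in\mathcal A(D)$, then $\|d\|\le\|u\|+\|w\|$.*

*Proof.* If $(F+G)u=0$, then $Fu=G(-u)$, so $-\|u\|^2\ge0$ and $u=0$. Next, $(e+u,e+w)\in\mathcal A(D)$ if and only if

$$(I-W)u-Ww=d. \tag{3.3}$$

Setting $v=u+w$ gives (3.1). The pair $u=Wv$, $w=(I-W)v$ makes the left side of (3.3) vanish, so $Fu=Gw$. This gives the first inequality in (3.2). The second follows by expanding $\|u+w\|^2$. The last claim follows from (3.2) and (3.3). □

DEFINITION 3.3 (Balanced system). *A system is balanced if $\|F+G-I\|\le1/4$ and $\|d\|\le1/20$.*

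The first condition says that the equations are well preconditioned. The second says that $(e,e)$ is nearly feasible. Since $G=(F+G)W$ and $F=(F+G)(I-W)$, a balanced system has $\|F\|,\|G\|\le5/4$ and $\|f\|\le3\sqrt\nu$.

THEOREM 3.4. *For a balanced system, the singular values of the unreduced matrix*

$$K=\begin{bmatrix}F&-G\\I&I\end{bmatrix}$$

*lie in $[\,3/\sqrt{41},\ \sqrt{41/8}\,]$. In particular, its condition number is less than 5.*

*Proof.* Let $K(u,w)=(r,v)$. Then

$$\|r\|^2+\|v\|^2\le\left(\tfrac{25}{8}+2\right)(\|u\|^2+\|w\|^2).$$

Conversely, $u=(F+G)^{-1}r+Wv$ and $w=-(F+G)^{-1}r+(I-W)v$. By (3.2),

$$\|(u,w)\|\le\tfrac43\sqrt2\,\|r\|+\|v\|\le\tfrac{\sqrt{41}}{3}\|(r,v)\|.\qquad\square$$

### 3.2. Rescaling.

A *rescaling* is a triple $\Gamma=(T,E,\sigma)$, where $T$ is an invertible operator, $E$ is an invertible block diagonal matrix, and $0<\sigma\le1$. With $g=\mathcal Q(E)$, it acts on triples by

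$$D\cdot\Gamma=(TFg,\;\sigma TGg^{-*},\;Tf). \tag{3.4}$$

Thus

$$(x',z')\in\mathcal A(D\cdot\Gamma)\iff(gx',\,\sigma g^{-*}z')\in\mathcal A(D). \tag{3.5}$$

This change of variables preserves $\mathcal K\times\mathcal K$ and multiplies inner products by $\sigma$. Hence $D\cdot\Gamma$ is a system whenever $D$ is. Its solution set and its vector $d$ do not depend on $T$.

Two properties of (3.4) drive the method. The action is *linear in $D$*, and successive rescalings *compose*:

$$(D\cdot\Gamma_1)\cdot\Gamma_2=D\cdot(\Gamma_1\Gamma_2),\qquad\Gamma_1\Gamma_2:=(T_2T_1,\;E_1E_2,\;\sigma_1\sigma_2). \tag{3.6}$$

Let $p=\lceil C\log_2N\rceil$, where $C$ is a sufficiently large absolute constant.

DEFINITION 3.5 (Stage). *A rescaling is short if $\sigma$ and the entries of $T$ and $E$ are integer multiples of $2^{-p}$, and $\|T\|,\|E\|_2,\|E^{-1}\|_2\le2^p$. A stage is an algorithm with the following property. Whenever $D$ is balanced and the algorithm receives a triple $\tilde D$ with $O(p)$-bit entries and $\|\tilde D-D\|\le2^{-p}$, it returns a short rescaling $\Gamma$ for which $D\cdot\Gamma$ is balanced.*

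The guarantee concerns the exact system $D$, which the stage never sees. The approximation $\tilde D$ need not be monotone.

Once $E$ and $\sigma$ have been chosen, a suitable $T$ is always available.

LEMMA 3.6. *Let $D$ be balanced and $\sigma\in[1/4,1]$. Suppose that $\sigma$ and the entries of $E$ have $O(\log N)$ bits, and that $\|E\|_2,\|E^{-1}\|_2\le N^{O(1)}$. From $D$ given to $O(\log N)$ bits, one can compute $T$ with $O(\log N)$-bit entries such that*

$$\|T(Fg+\sigma Gg^{-*})-I\|\le1/4.$$

*This takes $\tilde O(N^\omega)$ bit operations on $O(\log N)$-bit numbers.*

*Proof.* Let $S=Fg+\sigma Gg^{-*}$. Clearly $\|S\|\le N^{O(1)}$. For any $u$, put $w=(F+G)^{-1}Su$. Then $F(gu-w)=G(w-\sigma g^{-*}u)$, so

$$0\le\langle gu-w,\;w-\sigma g^{-*}u\rangle=-\sigma\|u\|^2-\|w\|^2+\langle w,\;gu+\sigma g^{-*}u\rangle.$$

It follows that $\sigma\|u\|\le(\|g\|+\|g^{-1}\|)\|w\|$. Since $\|w\|\le\frac43\|Su\|$, we get $\|S^{-1}\|\le N^{O(1)}$. Apply the first part of Lemma 2.1 to $g^*$ in order to form $S$, and then to $S$. □

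### 3.3. A Newton Step in Low Precision.

Let $\theta$ be the power of two with $1/(40\sqrt\nu)<\theta\le1/(20\sqrt\nu)$.

THEOREM 3.7. *There is a stage with $\sigma=1-\theta$ that takes $\tilde O(N^\omega)$ bit operations on $O(\log N)$-bit numbers. Its Newton system has the matrix $K$ of Theorem 3.4.*

*Proof.* The Newton system at $(e,e)$ with target $\sigma e$ is

$$K\begin{bmatrix}u\\w\end{bmatrix}=\begin{bmatrix}f-Fe+Ge\\-\theta e\end{bmatrix}.$$

Its solution has $u=d-\theta We$, so $\|u\|\le1/20+\theta\sqrt\nu\le1/10$. Moreover $(e+u,\,\sigma e-u)\in\mathcal A(D)$.

By Lemma 2.1 we can compute $h\in\mathcal V$ with $O(\log N)$-bit entries and $\|h-u\|\le10^{-3}$. Set $E=e+h/2$ and take $T$ from Lemma 3.6. The rescaling is short, and it remains to bound the new vector $d$.

By (3.5), the new solution set contains $(e+u',e+w')$, where

$$u'=E^{-1}(e+u)E^{-1}-e=E^{-1}\left(u-h-\tfrac14h^2\right)E^{-1}$$

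and

$$\begin{aligned}w'&=\sigma^{-1}E(\sigma e-u)E-e\\&=\left(h-u+\tfrac14h^2\right)-(\sigma^{-1}-1)u-\sigma^{-1}(EuE-u).\end{aligned}$$

We have $\|h\|\le0.101$, and therefore

$$\left\|h-u+\tfrac14h^2\right\|\le0.0036,\qquad\|E^{-1}\|_2^2\le1.11,\qquad\|EuE-u\|\le\left(\|h\|+\tfrac14\|h\|^2\right)\|u\|\le0.0104.$$

Together with $\sigma^{-1}\le20/19$, these give $\|u'\|\le0.004$ and $\|w'\|\le0.02$. By Lemma 3.2, the new $d$ has norm at most $0.024<1/20$. □

## 4. A Hierarchy of Precisions.

A stage reads only $p$ bits, but its rescaling may amplify errors in the data. Running $s$ stages on data rounded once to $p$ bits would therefore fail. Carrying $O(sp)$ bits through every update would work, at a cost quadratic in $s$. The following recursion avoids both problems.

**Procedure** $\mathrm{Follow}(\tilde D,j)$.

1. If $j=0$, apply the stage to $\tilde D$ and return the result. Otherwise let $s=2^{j-1}$.
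2. Compute $\tilde D$ to $5ps$ bits, obtaining $\tilde D_0$. Let $\Gamma_1=\mathrm{Follow}(\tilde D_0,j-1)$.
3. Compute $\tilde D\cdot\Gamma_1$ to $5ps$ bits, obtaining $\tilde D_1$. Let $\Gamma_2=\mathrm{Follow}(\tilde D_1,j-1)$.
4. Return $\Gamma_1\Gamma_2$, computed exactly.

In steps 2 and 3, the entries passed on are rounded to $O(ps)$ bits.

THEOREM 4.1. *Let $D$ be balanced. Let $\tilde D$ have $O(p2^j)$-bit entries and satisfy $\|\tilde D-D\|\le2^{-4p2^j}$. Then $\mathrm{Follow}(\tilde D,j)$ returns a product $\Gamma$ of $2^j$ short rescalings, each produced by the stage, and $D\cdot\Gamma$ is balanced.*

*Besides $2^j$ calls to the stage, the procedure takes $\tilde O(N^\omega2^j)$ bit operations. For $1\le i\le j$, it performs $2^{j-i}$ updates with $O(2^i\log N)$-bit numbers.*

*Proof.* We argue by induction on $j$. For $j=0$ the claim is Definition 3.5.

Let $j\ge1$, so that $\|\tilde D-D\|\le2^{-8ps}$. Then

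$$\|\tilde D_0-D\|\le2^{-8ps}+2^{-5ps}\le2^{-4ps},$$

and the induction hypothesis applies to the first recursive call. Thus $D\cdot\Gamma_1$ is balanced, and $\Gamma_1=(T,E,\sigma)$ is a product of $s$ short rescalings. By (3.6),

$$\|T\|\le2^{ps},\qquad\|g\|,\|g^{-1}\|\le2^{2ps}.$$

The linear map (3.4) therefore has norm at most $2^{3ps}$, and

$$\|\tilde D_1-D\cdot\Gamma_1\|\le2^{-5ps}+2^{3ps}\,2^{-8ps}\le2^{-4ps}.$$

The induction hypothesis now applies to the second call, with exact system $D\cdot\Gamma_1$. Hence $D\cdot(\Gamma_1\Gamma_2)$ is balanced.

We turn to the cost. Balanced systems have entries of size $O(\sqrt\nu)$, so $\tilde D_0$ and $\tilde D_1$ can indeed be stored with $O(ps)$ bits per entry. The entries of $\Gamma_1$ and $\Gamma_2$ are multiples of $2^{-ps}$ of size $O(2^{ps})$, so they also have $O(ps)$ bits.

Steps 2–4 consist of one use of the second part of Lemma 2.1 and a bounded number of matrix products, all with $O(ps)$-bit operands. Apart from the recursive calls, they cost $\tilde O(N^\omega ps)$. There are $2^{j-i}$ calls with second argument $i$. Each of the $j$ levels therefore costs $\tilde O(N^\omega p2^j)$. □

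REMARK 1. *The truncations do not perturb the problem being solved. They influence which rescalings are chosen, but $D\cdot\Gamma$ is exactly equivalent to $D$ by (3.5). This is why no perturbation bound for the solution, and hence no condition number of the problem, enters the analysis.*

We next apply the procedure to a problem with a known central point.

THEOREM 4.2. *Let $k\ge\log_2N$. Let $\bar M$ be monotone, with $\|\bar M\|\le N^{O(1)}$ and $\bar Me+\bar q=e$, and suppose that $\bar M$ and $\bar q$ have dyadic $O(k)$-bit entries. Suppose that a stage with $\sigma\le1-\vartheta$ is available. Then one can compute, to $k$ bits, a pair satisfying*

$$\bar x,\bar z\in\mathcal K,\qquad\bar z=\bar M\bar x+\bar q,\qquad\langle\bar x,\bar z\rangle\le2^{-k}.$$

*This takes $s=O(k/\vartheta)$ stages and $\tilde O(N^\omega s)$ further bit operations.*

*Proof.* Monotonicity gives $\|(I+\bar M)^{-1}\|\le1$. By Lemma 2.1 we can compute $T_0$ with $O(\log N)$-bit entries and $\|T_0(I+\bar M)-I\|\le1/4$. The system

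$$D_0=(T_0\bar M,\;T_0,\;-T_0\bar q)$$

has solution set $\{z=\bar Mx+\bar q\}$. It has $d=0$, so it is balanced.

Let $s=2^j$ be the least power of two that is at least $2k/\vartheta$. Apply Follow to $D_0$, computed to $4ps$ bits. The result $\Gamma=(T,E,\mu)$ has $\mu\le(1-\vartheta)^s\le2^{-2k}$, and $D_0\cdot\Gamma$ is balanced. With $d$ denoting the vector of that final system, set

$$\bar x=g(e+d),\qquad\bar z=\mu g^{-*}(e-d).$$

By (3.1) and (3.5), $\bar z=\bar M\bar x+\bar q$. Both points lie in $\mathcal K$ because $\|d\|<1$, and

$$\langle\bar x,\bar z\rangle=\mu(\nu-\|d\|^2)\le2^{-k}.$$

Since $\|g\|,\|g^{-1}\|\le2^{2ps}$, it suffices to compute $D_0\cdot\Gamma$, then $d$, and then $(\bar x,\bar z)$ with $O(k+ps)$ bits. The final $F+G$ is within $1/4$ of the identity, so Lemma 2.1 applies. The cost is $\tilde O(N^\omega s)$. □

## 5. Longer Stages on the Orthant.

In this section $\mathcal K$ is the orthant, so $\nu=N$. We construct a stage with $\sigma=1/4$. The target point is described by convex constraints, and these are approximated by a well-conditioned linear program.

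LEMMA 5.1. *If $D$ is balanced, there is a positive pair $(x,z)\in\mathcal A(D)$ with $x_iz_i=1/4$ for all $i$. It satisfies $\sum_i(x_i+z_i)\le2N$.*

*Proof.* The pair $(x^0,z^0)=(e+d,e-d)$ lies in $\mathcal A(D)$ and has entries at least $19/20$. For any positive pair in $\mathcal A(D)$, the inequality $(x-x^0)^T(z-z^0)\ge0$ gives

$$\tfrac{19}{20}\sum_i(x_i+z_i)\le x^Tz+N. \tag{5.1}$$

Consequently

$$\Phi=\sum_i\big(4x_iz_i-\log(x_iz_i)\big)$$

has compact sublevel sets among the positive pairs of $\mathcal A(D)$. Let $(x,z)$ minimize it.

The map $v\mapsto ZWv+X(I-W)v$ is injective. Indeed, if $u=Wv$ and $w=(I-W)v$ satisfy $Zu+Xw=0$, then $0\le u^Tw=-\sum z_iu_i^2/x_i$, so $u=w=0$. Hence there is a direction $(u,w)$ along $\mathcal A(D)$ with $z_iu_i+x_iw_i=r_i:=1/4-x_iz_i$.

The derivative of $\Phi$ in this direction is $-4\sum r_i^2/(x_iz_i)$, so $r=0$. The last claim follows from (5.1). □

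The next lemma is the construction of Ben-Tal and Nemirovski (2001), with an allowance for violated constraints.

LEMMA 5.2. *Let $\phi_j=\pi/2^{j+1}$, let $\Theta>0$, and let $j_*\ge1$. Consider the following linear constraints on $(a_1,a_2,t)$ and $(\xi_j,\eta_j)_{0\le j\le j_*}$:*

$$\begin{gathered}|a_1|\le\xi_0,\qquad|a_2|\le\eta_0,\qquad|\xi_{j_*}|\le t,\qquad|\eta_{j_*}|\le\Theta\phi_{j_*},\\ \xi_j=\xi_{j-1}\cos\phi_j+\eta_{j-1}\sin\phi_j,\qquad|\eta_{j-1}\cos\phi_j-\xi_{j-1}\sin\phi_j|\le\eta_j\qquad(1\le j\le j_*).\end{gathered}$$

*If $\|(a_1,a_2)\|\le t\le\Theta$, they have a solution with all $|\xi_j|,|\eta_j|\le\Theta$. If each of them is violated by at most $\delta$, then*

$$\|(a_1,a_2)\|\le t+\Theta\phi_{j_*}+(2j_*+4)\delta.$$

*Proof.* For the first claim, take $\xi_0$ and all the $\eta_j$ as small as allowed. Each step then rotates $(\xi,\eta)$ through $-\phi_j$ and reflects it into the upper half-plane. Its length is preserved, and by induction its polar angle lies in $[0,\phi_j]$.

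For the second claim, $\|(a_1,a_2)\|\le\|(\xi_0,\eta_0)\|+2\delta$. Each step decreases the length by at most $2\delta$, and the final length is at most $t+\Theta\phi_{j_*}+2\delta$. □

THEOREM 5.3. *On the orthant there is a stage with $\sigma=1/4$ that takes $\tilde O(N^\gamma)$ bit operations.*

*Proof.* Let $\delta=N^{-O(1)}$ be a power of two, to be fixed at the end. Write $O^*(\delta)$ for a quantity bounded by $(N\log(1/\delta))^{O(1)}\delta$, with constants independent of $\delta$.

*The convex constraints.* Denote the pair in (3.1) by $(x(v),z(v))$. Then

$$x(v)^Tz(v)=a(v)+v^TQv,$$

where $a$ is affine and $Q$ is the symmetric part of $W^T(I-W)$. By (3.2), $0\preceq Q\preceq I/2$.

Compute a symmetric $\tilde Q$ within $\delta$ of $Q$, and apply the third part of Lemma 2.1 to $\tilde Q+2\delta I$. After rounding, we obtain $B$ with $O(\log N)$-bit entries and $\|B^TB-Q\|_2=O^*(\delta)$. Consider the following constraints on $v,t\in\mathbb R^N$:

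$$\|(x_i(v)-z_i(v),\;1)\|\le x_i(v)+z_i(v),\qquad i=1,\dots,N, \tag{5.2a}$$

$$\|(2(Bv)_i,\;t_i-1)\|\le t_i+1,\qquad i=1,\dots,N, \tag{5.2b}$$

$$a(v)+\sum_it_i\le N/4. \tag{5.2c}$$

The first says that $x_i,z_i>0$ and $x_iz_i\ge1/4$. The second says that $t_i\ge(Bv)_i^2$.

The point of Lemma 5.1, with $t_i=(Bv)_i^2$, satisfies (5.2a) and (5.2b) exactly, and (5.2c) up to $O^*(\delta)$. At that point $v=x+z-2e$. Hence $|v_i|$, $t_i+1$ and $x_i+z_i$ are bounded by an integer $\Theta=O(N^2)$.

*The linear program.* Replace each constraint in (5.2a) and (5.2b) by those of Lemma 5.2, with $j_*=\log_2(1/\delta)$. Compute all coefficients to within $\delta$. This requires $D$ only to $O(\log N)$ bits, and costs $\tilde O(N^\omega)$ by Lemma 2.1.

The result is a system $A\zeta\le a_0$ with $O(N\log N)$ rows and columns and $O(\log N)$-bit entries. Some $\zeta$ with $\|\zeta\|_\infty\le\Theta$ satisfies it up to $O^*(\delta)$. With $\Theta'=1+\|a_0\|_\infty$, consider

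$$\text{minimize}\;\;\tau\quad\text{subject to}\quad A\zeta-\tau\mathbf 1\le a_0,\quad\|\zeta\|_\infty\le\Theta,\quad0\le\tau\le2\Theta'.$$

Its optimal value is $O^*(\delta)$.

Bring it to standard form by shifting $\zeta$ by $\Theta\mathbf 1$ and adding a slack variable to every remaining inequality. The constraint matrix then contains an identity matrix, so it has full row rank and condition number $N^{O(1)}$. All feasible points have norm $N^{O(1)}$. At $\zeta=0$, $\tau=\Theta'$, every standard-form variable is at least 1.

Theorem 2.2 therefore applies. In $\tilde O(N^\gamma)$ bit operations it gives $\zeta$ with $\|\zeta\|_\infty\le\Theta+1$ that satisfies $A\zeta\le a_0$ up to $O^*(\delta)$.

*The rescaling.* Take $v$ and $t$ from this $\zeta$, and let $(x,z)=(x(v),z(v))\in\mathcal A(D)$ be the corresponding exact pair. Its entries have size $N^{O(1)}$. By Lemma 5.2, the constraints (5.2) hold up to $O^*(\delta)$. For small $\delta$ it follows that $x_i+z_i>0$ and

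$$x_iz_i\ge\tfrac14-O^*(\delta),\qquad x^Tz\le\tfrac N4+O^*(\delta).$$

Thus $x_i,z_i>0$ and $4x_iz_i=1+O^*(\delta)$ for every $i$. In particular $x_i\ge N^{-O(1)}$.

Compute a diagonal $E$ with $O(\log N)$-bit entries such that $E_{ii}=\sqrt{x_i}+O^*(\delta)$, and take $T$ from Lemma 3.6 with $\sigma=1/4$. By (3.5), the new solution set contains the pair with entries

$$x_i/E_{ii}^2=1+O^*(\delta),\qquad4E_{ii}^2z_i=1+O^*(\delta).$$

By Lemma 3.2, the new $d$ has norm $O^*(\delta)$. We now fix $\delta=N^{-O(1)}$ small enough to make this at most $1/20$. The rescaling is short once the constant in $p$ is large enough. □

## 6. Complexity Bounds.

### 6.1. Approximate Solutions.

THEOREM 6.1. *Let $M$ be monotone, and let $M$ and $q$ have $\ell$-bit integer entries. Suppose that (1.2) has a solution with $\|x^*\|\le R$, where the integer $R\ge1$ is given. Let $0<\epsilon\le1/2$ and $k=\ell+\lceil\log_2(R/\epsilon)\rceil$. One can compute $x,z\in\mathcal K$ with*

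$$\|z-Mx-q\|\le\epsilon,\qquad\langle x,z\rangle\le\epsilon,\qquad\|x\|=O(\nu R)$$

*within either of the following bounds.*

1. *For any $\mathcal K$, in $\tilde O(N^\omega\sqrt\nu\,k)$ bit operations. The method takes $O(\sqrt\nu\,(k+\log N))$ Newton steps. Each has a matrix of condition number below 5 and uses $O(\log N)$-bit numbers.*
2. *For the orthant, in $\tilde O(N^\gamma k)$ bit operations.*

*Proof.* We use the customary embedding with one artificial variable. Choose powers of two $\tau_x\in[2R,4R)$ and $\tau_z\ge1$ such that

$$\tau_z\ge3(\tau_x\sqrt\nu\,\|M\|+\|q\|),\qquad\log\tau_z=O(k+\log N).$$

Set $M'=(\tau_x/\tau_z)M$, $q'=q/\tau_z$ and $r_0=e-M'e-q'$. Then $\|M'\|\le1$ and $\|r_0-e\|\le1/3$. On $\mathcal V\times\mathbb R$ define

$$\bar M=\begin{bmatrix}M'&r_0\\-r_0^*&0\end{bmatrix},\qquad\bar q=\begin{bmatrix}q'\\1+\langle r_0,e\rangle\end{bmatrix}.$$

The operator $\bar M$ is monotone and has norm $O(\sqrt\nu)$. The identity $\bar e=(e,1)$ satisfies $\bar M\bar e+\bar q=\bar e$.

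For $\epsilon'=2^{-k'}$ with $k'=O(k+\log N)$, Theorem 4.2 computes to $k'$ bits a feasible pair $\bar x=(x',t)$, $\bar z=(z',t')$ with gap at most $\epsilon'$. Its cost is the stated one, by Theorem 3.7 or Theorem 5.3.

Let $z^*=Mx^*+q$. The point $\bar x^*=(x^*/\tau_x,0)$ has slack $\bar z^*=(z^*/\tau_z,t^*)$, where

$$t^*=1+\langle r_0,\,e-x^*/\tau_x\rangle\ge1+\nu-\tfrac12\sqrt\nu-\tfrac13\left(\sqrt\nu+\tfrac12\right)\ge1.$$

This pair is feasible and complementary. Monotonicity between it and $(\bar x,\bar z)$ gives

$$t\le t\,t^*\le\langle\bar x,\bar z^*\rangle+\langle\bar x^*,\bar z\rangle\le\epsilon'.$$

Monotonicity between $(\bar e,\bar e)$ and $(\bar x,\bar z)$ gives $\operatorname{tr}\bar x+\operatorname{tr}\bar z\le\nu+2$. Therefore $(\tau_xx',\tau_zz')$ has residual $\tau_zt\|r_0\|\le2\sqrt\nu\,\tau_z\epsilon'$ and gap at most $\tau_x\tau_z\epsilon'$. Also $\|\tau_xx'\|=O(\nu R)$.

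Add $\epsilon'e$ to the computed approximations of $x'$ and $z'$, which places them in $\mathcal K$, and multiply by $\tau_x$ and $\tau_z$. The residual and gap of the result are at most $N^{O(1)}\tau_x\tau_z\epsilon'$. This is at most $\epsilon$ for a suitable $k'=O(k+\log N)$. □

COROLLARY 6.2. *Suppose that (1.1) has $\ell$-bit integer data and that its optimality conditions have a solution with $\|(x^*,y^*)\|\le R$, for a given $R$. Then one can compute $y$, and $x,z$ in the cone of (1.1), such that*

$$\|Jx-b\|\le\epsilon,\qquad\|Hx+c-J^*y-z\|\le\epsilon,\qquad\langle x,z\rangle\le\epsilon.$$

*With $N=\dim x+2m$ and $k$ as above, this takes $\tilde O(N^{\omega+1/2}k)$ bit operations in general, and $\tilde O(N^\gamma k)$ for LP and QP.*

*Proof.* Apply Theorem 6.1 to (2.1) and set $y=y^+-y^-$. The second and third block residuals bound the negative and positive parts of $Jx-b$, respectively. □

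### 6.2. Exact Solutions.

For integer $M$ and $q$, let $L$ be a given integer such that $2^{L-N}$ is at least 1 and at least the absolute value of every minor of $[M\;\,q]$. One may take $L$ of the order of the binary length of the input. For $\ell$-bit entries, Hadamard's inequality also allows $L=O(N(\ell+\log N))$.

THEOREM 6.3. *Let $\mathcal K$ be the orthant, let $M$ be monotone, and let $M$ and $q$ be integral. In $\tilde O(N^\gamma L)$ bit operations one can compute an exact solution of (1.2), or decide that there is none. In particular, within this bound one can solve an LP or a convex QP with integer data exactly, or decide that it has no optimal solution.*

*Proof.* We regularize and then round. For $\rho>0$, the problem with matrix $M+\rho I$ has a unique solution $(x(\rho),z(\rho))$ (Cottle, Pang, and Stone, 1992). Complementarity gives $\|x(\rho)\|\le\|q\|/\rho$. If $x^*$ solves (1.2), monotonicity gives $(x(\rho)-x^*)^Tx(\rho)\le0$, and so

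$$\|x(\rho)\|\le\|x^*\|. \tag{6.1}$$

*Dependence on $\rho$.* Let $\Lambda=2^L$ and $\rho_0=\Lambda^{-8}$. Let $\mathcal B$ be the support of $x(\rho_0)$. For $\rho>0$ consider the vector with

$$x_{\mathcal B}=-(M_{\mathcal B\mathcal B}+\rho I)^{-1}q_{\mathcal B}$$

and zeros elsewhere, together with its slack $(M+\rho I)x+q$.

By Cramer's rule, each nonzero component of either vector is, up to sign, a minor of $[M+\rho I\;\,q]$ divided by $\det(M_{\mathcal B\mathcal B}+\rho I)$. Each such determinant expands into at most $2^N$ terms, each a signed power of $\rho$ times 1 or a minor of $[M\;\,q]$. It is therefore an integer polynomial in $\rho$ whose coefficients have absolute sum at most $\Lambda$.

A nonzero polynomial of this kind equals $\rho^j(a+\xi)$, where $a$ is an integer, $1\le|a|\le\Lambda$, and $|\xi|\le\Lambda\rho$. Its sign is constant on $(0,\rho_0]$. Hence the formula above gives $x(\rho)$ throughout that interval. Every component is either identically zero or of the form

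$$x_i(\rho)=\rho^{j_i}\,\frac{a_i+\xi_i}{a+\xi},\qquad j_i\in\mathbb Z,\quad1\le|a_i|,|a|\le\Lambda,\quad|\xi_i|,|\xi|\le\Lambda\rho.$$

There are two cases.

- If some $j_i<0$, then $x_i(\rho_0)\ge\Lambda^7/4$ and $x_i(\rho)\to\infty$ as $\rho\to0$. By (6.1), problem (1.2) has no solution.
- Otherwise $x(\rho)$ converges to a solution $x(0)$ of (1.2). Each component is $0$ or $a_i/a$, so it is at most $\Lambda$. Moreover $|x_i(\rho_0)-x_i(0)|\le4\Lambda^2\rho_0=4\Lambda^{-6}$.

*Computation.* Apply Theorem 6.1 to the integer data $\Lambda^8M+I$ and $\Lambda^8q$, whose solution is $x(\rho_0)$. Take $R=N\Lambda^9$ and $\epsilon=\Lambda^{-12}/4$, so that $k=O(L)$. The matrix is strongly monotone with modulus 1. The output $\tilde x$ therefore satisfies

$$\|\tilde x-x(\rho_0)\|^2\le\epsilon+\epsilon\,\|\tilde x-x(\rho_0)\|,$$

and hence $\|\tilde x-x(\rho_0)\|\le2\sqrt\epsilon=\Lambda^{-6}$.

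The test $\max_i\tilde x_i>\Lambda+1$ distinguishes the two cases. In the second case,

$$|\tilde x_i-x_i(0)|\le5\Lambda^{-6}<\frac{1}{2\Lambda^2}.$$

Thus $x_i(0)$ is the unique fraction with denominator at most $\Lambda$ that is this close to $\tilde x_i$. The fast continued fraction algorithm of Schönhage (1971) recovers it in $\tilde O(L)$ bit operations. The fractions have a common denominator at most $\Lambda$, so $z=Mx(0)+q$ costs a further $\tilde O(N^2L)$. □

REMARK 2. *The dependence on the bit length in Theorems 6.1 and 6.3 is optimal up to logarithmic factors, since the input must be read. If Theorem 2.2 is not used, the Newton stage alone gives $\tilde O(N^{\omega+1/2}L)$ in Theorem 6.3. Conversely, any faster solver for the well-conditioned linear programs of Theorem 2.2 lowers $\gamma$ in our bounds, down to $\omega$.*

## 7. Concluding Remarks.

The unreduced Newton system of a monotone problem can be kept uniformly well conditioned along the whole path, with no regularity of the solution. The preconditioner that achieves this can be maintained at an amortized precision of $O(\log N\log s)$ bits over $s$ steps. As a result, the worst-case bit complexity of LP, convex QP and SDP with a known solution bound is polynomial in the dimension and nearly linear in the number of digits.

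The results have several limitations. They are asymptotic bounds for dense data, and we have not implemented the method. The preconditioner fills in, so sparsity is lost. For SDP, a solution of the optimality conditions must exist and have a known bound $R$, and $\log R$ can be exponential in the input length. Our dependence on the dimension for SDP is also weaker than the best arithmetic bounds. Finally, the number of arithmetic operations still grows with $L$, so Theorem 6.3 does not give a strongly polynomial algorithm.

The recursion of §4 uses only that rescalings act linearly on the data, compose, and have short descriptions. It would be useful to find rescalings with these properties that also preserve sparsity.
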